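# Graphical Model Sketches for Inference: The Space Exponent of Every Marginal Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching the factors of a Bayesian network gives small-space estimates of the maximum-likelihood probability of a full assignment. Kveton et al., who analyzed this approach in 2016, left open the case of inference, where some variables are summed out. We determine the space exponent of this problem for every fixed Bayesian network and every set of query variables. If the count tables of the model have $N$ nonzero entries, then estimating a marginal to a small constant error in one pass takes $\tilde\Theta(N^{1-1/b})$ bits. Here $b\in\{1,2,\dots,\infty\}$ is an explicit graph parameter, which we call the relay number. For trees over variables of cardinality $M$, the complexity is $\tilde\Theta(M^{1-1/b})$, and $b$ is the size of the largest connected group of hidden variables between the query variables. For finite $b$, the upper bound is attained by a linear sketch and makes no assumption on the data. The lower bound holds for all one-pass algorithms and all constant approximation factors.

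## 1 Introduction

A graphical model is rarely queried on all of its variables. An advertiser asks how often a country and a product occur together, whatever pages were visited in between. A language model is asked about a phrase with missing words. These are marginal queries. When the variables have high cardinality, a marginal can be large even though it is a sum of very many tiny terms.

Kveton et al. [1] studied how to summarize the maximum-likelihood estimate (MLE) $\bar P$ of a Bayesian network from a stream. They showed that count-min sketches of the factors approximate $\bar P(x)$ for a full assignment $x$. The space is proportional to $1/\Delta(x)$, where $\Delta(x)$ is the frequency of the rarest variable-parent pair in $x$. They left inference queries to future work. Their guarantee does not extend by summation, because every term of a large marginal may have a tiny $\Delta(x)$.

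We classify all marginal queries in all Bayesian networks, in three steps. First, we define the *relay number* $b$ of a network and a set of query variables. Second, we give a sketch of size $\tilde O(N^{1-1/b})$ for a model of size $N$. The difficulty is that each term of the marginal needs its own sampling rates, and these depend on other marginals that we do not know. Third, we prove a matching lower bound. As a consequence, we identify exactly which queries can be answered in polylogarithmic space.

Factor sketches were proposed by Matusevych et al. [3]. McGregor and Vu [4] test whether a stream fits a network, and Zhang et al. [5] track the MLE over distributed streams. Sketches for joins and tensor networks [6, 7] estimate sums of products, with errors that scale with the norms of the tables. The closest algorithm to ours is that of Kallaugher, Kapralov and Price [8], who count subgraphs of bounded-degree graphs by sampling vertices. Section 6 compares these results with ours. We know of no earlier tight bounds for marginals of the MLE, even in Markov chains.

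We borrow several tools. Combining subsampling with frequency sketches goes back to Indyk and Woodruff [10]. Our sampling rates are mixtures of Edmonds' greedy vectors [12]. The analysis uses planting, as in the study of random constraint problems [13]. Counting a convex set once, at its lowest point, is in the spirit of Euler integration [14]. The main lower bound is a reduction from a problem of Verbin and Yu [11].

We write $[K]=\{1,\dots,K\}$, and $x_U$ for the restriction of $x$ to a set of variables $U$. We abbreviate $\bar P(X_U=x_U)$ as $\bar P(x_U)$. Logarithms are in base 2, and $\|\cdot\|$ is the maximum norm. The network is fixed, and constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on it. A tilde hides polylogarithmic factors.

## 2 Background

We need one data structure and a few facts about decomposable models.

### 2.1 Count-Min Sketch

A count-min (CM) sketch [2] consists of $d$ rows of $w$ counters, which are linear functions of the item counts. After $n'$ insertions, it returns an estimate of the count of any item. The estimate is never too small. With probability at least $1-e^{-d}$, it is too large by at most $en'/w$.

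### 2.2 Bayesian Networks

Let $\mathcal G$ be a directed acyclic graph on variables $[K]$, each with values in $[M]$. Given records $x^{(1)},\dots,x^{(n)}\in[M]^K$, let $c_U(a)$ be the number of records with $x^{(i)}_U=a$. In particular, $c_\emptyset=n$. Write $\mathsf{pa}(v)$ for the parents of $v$, and let $\mathsf{fa}(v)=\mathsf{pa}(v)\cup\{v\}$. The MLE is

$$\bar P(x)=\prod_{v=1}^K\frac{c_{\mathsf{fa}(v)}(x_{\mathsf{fa}(v)})}{c_{\mathsf{pa}(v)}(x_{\mathsf{pa}(v)})},$$

where a factor whose parent configuration never occurs is set to $1/M$.

A *v-structure* is a variable with two nonadjacent parents. In an undirected graph, a set is *complete* if its vertices are pairwise adjacent. A vertex is *simplicial* if its neighborhood is complete.

Every chordal graph $\Gamma$ has a *junction tree* $\mathcal T$. Its nodes are the maximal cliques $\mathcal C$, of which there are at most as many as vertices. The nodes that contain a vertex $v$ form a subtree $\mathcal T_v$. Each edge is labeled by the intersection of its endpoints, called a *separator*, which may be empty. The multiset $\mathcal S$ of separators does not depend on the choice of $\mathcal T$. Define

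$$P_\Gamma(x)=\frac1n\cdot\frac{\prod_{C\in\mathcal C}c_C(x_C)}{\prod_{S\in\mathcal S}c_S(x_S)},\tag{1}$$

with value 0 when the numerator is 0. The following facts are standard [15, 16, 17].

- **(F1)** If $\mathcal G$ has no v-structure, then its undirected skeleton $\Gamma$ is chordal and $\bar P=P_\Gamma$.
- **(F2)** $P_\Gamma$ is a distribution, and $P_\Gamma(x_U)=c_U(x_U)/n$ for every complete $U$. Summing out a simplicial vertex $v$ gives $P_{\Gamma-v}$.
- **(F3)** If $S$ is complete, then every component of $\Gamma-S$ contains a vertex that is simplicial in $\Gamma$.

## 3 Model

Fix $\mathcal G$ and a nonempty set $Y\subseteq[K]$ of query variables. An algorithm reads the records once and then receives $y\in[M]^Y$. It must output $\hat P(y)$ such that

$$|\hat P(y)-\bar P(y)|\le\varepsilon\quad\text{with probability at least }1-\delta.\tag{2}$$

Its space is the number of bits that it keeps while reading. As in the guarantees of [1], the target is the MLE, the stream is arbitrary, and the probability is over the algorithm's coins.

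The model has *size* $N$ if each table $c_{\mathsf{fa}(v)}$ has at most $N$ nonzero entries. One may always take $N=n$. Storing the model exactly costs $O(N\log(nM))$ bits. The algorithm knows $N$, $M$ and $n\geq 2$, although an upper bound on $n$ would suffice.

Guarantee (2) also gives a relative error, at the cost of a factor polynomial in $1/\bar P(y)$. Conditional probabilities are ratios of two such queries.

## 4 Summary of Main Results

Variables that are neither in $Y$ nor ancestors of $Y$ sum out to one, so we delete them. Suppose that the remaining graph has no v-structure. Take its skeleton and repeatedly delete simplicial vertices outside $Y$. The order does not matter, since a simplicial vertex stays simplicial when others are deleted.

We call the resulting chordal graph $\Gamma$ the *core*. Its vertices outside $Y$ are the *hidden* variables, denoted by $H$. By (F1) and (F2), the marginal of $\bar P$ on the core is given by (1). From now on, $\mathcal C$, $\mathcal S$ and $\mathcal T$ refer to the core.

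**Definition 1.** A *relay* is a set $W\subseteq H$ that is connected in $\Gamma$ and in which every $v\in W$ has a separator $S\in\mathcal S$ with $S\cap W=\{v\}$. The *relay number* $b(\mathcal G,Y)$ is the largest size of a relay, or 1 if $H$ is empty. If there is a v-structure at a variable of $Y$ or at one of its ancestors, then $b(\mathcal G,Y)=\infty$.

**Theorem 1.** *Fix any $\mathcal G$ and $Y$. Let $b=b(\mathcal G,Y)$, with $1/\infty=0$.*

1. *For all $\varepsilon,\delta\le1/2$, guarantee (2) can be met with*
$$N^{1-1/b}\,\big(\varepsilon^{-1}\log(nM)\big)^{O(1)}\log(1/\delta)\ \text{ bits.}$$
2. *For $\delta=1/3$ and every sufficiently small constant $\varepsilon$, guarantee (2) requires $\Omega(N^{1-1/b})$ bits, even when $n\le N$ and $M=N$.*

*If every variable has at most one parent, then both bounds also hold with $M$ in place of $N$.*

The theorem follows from Theorems 2 and 3 below. For $b=\infty$, the upper bound is attained by storing the model. For $b=1$, the lower bound is trivial. The last claim is stronger than the first, since a tree can have size $N=M^2$.

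A connected subset of a relay is a relay. So a finite $b$ equals 1 exactly when no relay has size two. This gives a dichotomy.

**Corollary 1.** *Marginals on $Y$ can be estimated to every constant error in polylogarithmic space if and only if both of the following hold:*

- *there is no v-structure at a variable of $Y$ or at one of its ancestors;*
- *of any two adjacent hidden variables, one belongs to every separator that contains the other.*

The second condition resembles the hierarchical condition for queries in probabilistic databases [18].

## 5 Algorithm and Analysis

Let $b<\infty$, and let $k=|H|$. We call the sets in $\mathcal F=\mathcal C\cup\mathcal S$ *factors*. For $\lambda\in\mathbb R^H$ and any set $U$ of variables, write $\lambda(U)=\sum_{v\in U\cap H}\lambda_v$. A *completion* of $y$ is an assignment $x$ to the core with $x_Y=y$. Our goal is to sum $\bar P(x)$ over all completions.

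### 5.1 Algorithm GMMarginalSketch

A *level* is a vector $q$ of nonnegative integers indexed by $H$. At level $q$, we keep each value of variable $v$ with probability $2^{-q_v}$ and sketch what remains of each factor.

A level can fail a completion $x$ in two ways. If it keeps too much, the counts of $x$ are lost in the noise of the CM sketches. If it keeps too little, then $x$ survives only in rare runs, together with many completions that share its values.

We will show that the levels that suit $x$ form, up to a small error, a nonempty polytope. The polytope depends on marginals that the sketch cannot compute. However, the lowest point of a polytope can be recognized by looking only at nearby points. So we count $x$ at a level only if no nearby suitable level is lower. This rule counts almost every completion at exactly one level.

**Parameters.** Let $L=\lceil\log n\rceil$, $\mathcal Q=\{0,\dots,L\}^H$ and $J=|\mathcal Q|$. Set

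$$t=\lceil\log(J^2/\varepsilon)\rceil,\qquad m=2^{2t}N^{1-1/b},\qquad R=\lceil2\kappa t\rceil,\qquad w=\lceil2eK\,2^{2t}m/\varepsilon\rceil,$$

where $\kappa$ is the constant of Lemma 4. If every variable has at most one parent, we may instead set $m=2^{2t}M^{1-1/b}$. The number of rows $d=O(\log(nM/\varepsilon))$ is fixed in the proof.

Let $\xi\in\mathbb R^H$ have coordinates proportional to the logarithms of distinct primes, with $\sum_v\xi_v=1$. By unique factorization, $\langle\xi,\cdot\rangle$ is injective on $\mathbb Z^H$. A point $p$ of a set $\Lambda\subseteq\mathbb Z^H$ is a *local minimum* if no $q\in\Lambda$ with $\|q-p\|\le R$ has $\langle\xi,q\rangle<\langle\xi,p\rangle$. We write $p+R$ for the vector $p$ with $R$ added to each coordinate.

**Algorithm 1** (one copy of GMMarginalSketch).

*Initialization.* For each $v\in H$ and $a\in[M]$, draw an independent *depth* $\ell_v(a)\in\{0,\dots,L+R\}$ with $\Pr[\ell_v(a)\ge j]=2^{-j}$. A tuple $a\in[M]^U$ *survives* level $q$ if $\ell_v(a_v)\ge q_v$ for all $v\in U\cap H$.

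*Update.* For each $F\in\mathcal F$ and $q\in\{0,\dots,L+R\}^H$, keep a CM sketch, called table $(F,q)$. Insert $x^{(i)}_F$ into it if $x^{(i)}_F$ survives $q$. Let $n_{F,q}$ be the number of insertions, and let $\hat c_{F,q}$ be the estimated counts.

*Query $y$.* Let $\tau_{F,q}=n2^{-q(F)}/m$.

1. A completion $x$ is *readable* at $q$ if $\hat c_{F,q}(x_F)\ge\tau_{F,q}$ for all $F\in\mathcal F$. In this case, let $\hat P_q(x)$ be formula (1) with $\hat c_{F,q}$ in place of $c_F$.
2. A level $q\in\mathcal Q$ is *stable* if
$$n_{F,q}\le2^{2t}\,n2^{-q(F)}\quad\text{for all }F\in\mathcal F,\tag{3}$$
$$2^{q(H)}\sum_{x\text{ readable at }q}\hat P_q(x)\le2^{2t}.\tag{4}$$
3. Let $\Lambda(x)$ be the set of stable levels at which $x$ is readable. Output
$$Z=\sum_{p\in\mathcal Q}\sum_x2^{p(H)+kR}\,\hat P_p(x)\,\mathbf 1\{x\text{ survives }p+R\}\,\mathbf 1\{p\text{ is a local minimum of }\Lambda(x)\}.\tag{5}$$

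**Theorem 2.** *For every stream of model size $N$ and every $y$,*

$$0\le Z\le Z_{\max}:=J2^{kR+2t}\qquad\text{and}\qquad|\mathbb E Z-\bar P(y)|=O(\varepsilon).$$

*After rescaling $\varepsilon$, an average of independent copies is a linear sketch that meets (2) in the space stated in Theorem 1. This space includes all random bits.*

The proof is in Appendix A. The relay number enters through Lemmas 1 and 2. They show that the sampling rates can absorb a $1/b$ share of the information in every factor at once. A table of size $N$ then shrinks to about $N^{1-1/b}$.

### 5.2 Lower Bound

The lower bound also covers constant-factor approximations, which were the goal in [1].

**Theorem 3.** *Let $2\le b(\mathcal G,Y)=b\le\infty$. For every constant $\rho>1$ there is a constant $\phi>0$ with the following property. Suppose that a one-pass algorithm distinguishes $\bar P(y)\ge\phi$ from $\bar P(y)\le\phi/\rho$ with probability $2/3$, on all streams with $n\le N$ and $M=N$. Then it uses $\Omega_\rho(N^{1-1/b})$ bits.*

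*Proof.* In both cases below, Alice feeds her records to the algorithm and sends its state to Bob. Bob appends his records and asks a query. The stream has $O_\rho(r)$ records and symbols, so we can take $r=\Theta_\rho(N)$.

**Case $b<\infty$.** We reduce from Boolean hidden hypermatching. Alice holds $u\in\{0,1\}^r$, where $2b$ divides $r$. Bob holds a partition of $[r]$ into blocks $(i_1,\dots,i_b)$, each labeled with a bit. In a *yes* instance, every label equals the parity of $u$ on its block. In a *no* instance, no label does. The one-way randomized communication complexity of this problem is $\Omega(r^{1-1/b})$ [11].

Take a relay $W=\{v_1,\dots,v_b\}$ and separators $S_j$ with $S_j\cap W=\{v_j\}$. Let $\theta=\lceil2^b\rho\rceil$. The query is $y=(1,\dots,1)$. The players create the following records.

- For each block $(i_1,\dots,i_b)$ and each $z\in\{0,1\}^b$ whose parity equals its label, Bob inserts one record. It has $X_{v_j}=(i_j,z)$ for all $j$, and 1 elsewhere.
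- For each $j\in[b]$ and each symbol $a=(i,z)$ with $z_j\ne u_i$, Alice inserts $\theta$ copies of one record. It has $X_{v_j}=a$, the value 1 on the rest of $S_j$, and a fresh symbol $\star_{j,a}$ on all variables outside $S_j$. We say that $a$ is *blocked* at $v_j$.

Call a record of Bob *free* if none of its values is blocked. This happens exactly when $z=(u_{i_1},\dots,u_{i_b})$. Bob has $n_0=2^{b-1}r/b$ records. In a yes instance $r/b$ of them are free, and in a no instance none is.

We first show that every completion $x$ with $\bar P(x)>0$ is one of Bob's records. By (1), $x$ agrees with some record on each maximal clique. Suppose that $x_v=\star_{j,a}$. Then $v\notin S_j$, and $x$ agrees with Alice's record $(j,a)$ on every maximal clique that contains $v$. So the symbol spreads over the whole component of $v$ in $\Gamma-S_j$. By (F3), this component contains a simplicial vertex. All simplicial vertices of the core lie in $Y$, which contradicts $x_Y=y$.

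Thus $x$ has no fresh symbol. No maximal clique is contained in a separator, so each of Alice's records has a fresh symbol in every maximal clique. Hence $x$ agrees with a record of Bob on each maximal clique. Any single value $x_{v_j}$ identifies that record. Since $W$ is connected, all these values come from the same record.

We now evaluate (1) at a record $x$ of Bob. The counts are as follows.

- A maximal clique has count 1 if it meets $W$, and $n_0$ otherwise.
- A separator $S$ that misses $W$ has count $n_0+\theta2^{b-1}r\,|\{j:S\subseteq S_j\}|$.
- A separator that meets $W$ has count at least 1, with equality if $x$ is free. If $x_{v_j}$ is blocked, then $S_j$ has count at least $\theta+1$.

The cliques and separators that meet $W$ are the nodes and edges of the tree $\bigcup_{v\in W}\mathcal T_v$. So equally many cliques and separators miss $W$. Their counts, like $n$, are fixed multiples of $r$. Therefore

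$$\bar P(x)=\frac\gamma r\prod_{S\in\mathcal S:\,S\cap W\ne\emptyset}\frac1{c_S(x_S)},$$

where $\gamma>0$ depends neither on $r$ nor on the players' inputs. Let $\phi=\gamma/b$. A yes instance has $\bar P(y)\ge\phi$. A no instance has $\bar P(y)\le2^{b-1}\phi/(\theta+1)\le\phi/\rho$.

**Case $b=\infty$.** We reduce from indexing. Alice holds $z\in\{0,1\}^r$, and Bob holds $j\in[r]$ and must learn $z_j$. This requires $\Omega(r)$ bits [19].

Take nonadjacent parents $u,u'$ of a variable $v$, and a directed path from $v$ to some $v'\in Y$, possibly of length zero. For each $i\in[r]$, Alice inserts a record with $X_u=X_{u'}=i$, the bit $z_i$ on the path, and 0 elsewhere. Bob inserts $r$ records with $X_u=j$ and 0 elsewhere, and $r$ records with $X_{u'}=j$ and 0 elsewhere. Let $x^*$ equal $j$ on $u$ and $u'$, 1 on the path, and 0 elsewhere. Bob queries $y=x^*_Y$.

If $z_j=1$, then $x^*$ is a record. Its factors at $u$ and $u'$ equal $(r+1)/(3r)$, and all its other factors equal 1. So $\bar P(y)\ge1/9$.

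If $z_j=0$, sample from $\bar P$ in a topological order, say with $u$ before $u'$. Every variable before $u'$, other than $u$, equals 0. Since $u$ is not a parent of $u'$, the values $X_u$ and $X_{u'}$ are independent and have their empirical marginals.

Consider the first variable on the path that takes the value 1. Either its parent configuration never occurred, or it is $v$ and $X_u=X_{u'}=i$ for some $i\in[r]\setminus\{j\}$. Hence

$$\bar P(y)\le\bar P(X_{v'}=1)\le K/M+r/(3r)^2.$$

For large $N$, this is at most $1/(9\rho)$. ∎

## 6 Comparison with Earlier Sketches

Consider a Markov chain with $h\ge2$ hidden variables between two query variables. Suppose that the stream has $M$ records, which agree on the query variables and use each value of each hidden variable once.

**Factor sketches.** Every completion of positive probability has $\Delta(x)=1/M$. So the bound of [1] is linear in $M$, the size of the stream. Our bound is $\tilde O(M^{1-1/h})$ on this stream and on all others.

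**Join and tensor sketches.** The error bounds of [6, 7] scale with the product of the Frobenius norms of the tables. Here each hidden transition table is a permutation matrix, with norm $\sqrt M$. These sketches also need the tables to be linear in the stream, which conditional probabilities are not.

**Vertex sampling.** The algorithm of [8] uses one vector of rates, given by a fractional vertex cover, and it needs bounded degrees. Our problem differs in two ways.

First, the denominators in (1) act as additional tables. A chain has vertex cover number about $h/2$, but its relay number is $h$.

Second, the data may be skewed. A variable that lies in every factor is a perfect cover, but sampling it is useless if it is constant in the data. It may also be constant on one part of the data and spread out on another. This is why our rates depend on the completion.

## 7 Examples

**Trees.** The core is the union of the paths between query variables. Each hidden variable is a separator by itself, so every connected subset of $H$ is a relay. Hence $b$ is the size of the largest component of $H$, or 1 if $H$ is empty. Every query in a naive Bayes model has $b=1$. In contrast, the joint probability of the two ends of a four-variable chain already takes $\tilde\Theta(\sqrt M)$ bits.

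**Phrases with gaps.** Take a Markov chain of order $r$, and a query with $r$ known words on each side of a gap of length $g$. The separators are the windows of length $r$ other than the first and the last. Hidden positions $v_1<v_2<\cdots$ form a relay exactly when $v_{j+1}-v_j\le r$ and $v_{j+2}-v_j\ge r+1$ for all $j$.

So a relay has at most two of any $r+1$ consecutive positions. Taking the first two positions of each block of $r+1$ attains this bound, and

$$b=2\lfloor g/(r+1)\rfloor+\min\{2,\ g\bmod(r+1)\}.$$

The resulting space exponents are as follows.

| Gap length | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Bigram model | 0 | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 |
| Trigram model | 0 | 1/2 | 1/2 | 2/3 | 3/4 | 3/4 |

**More edges can help.** Let a hidden root have $h\ge2$ hidden children, each with two query children. This is a tree with $b=h+1$. Now make the root a parent of all query variables as well. It then lies in every separator, and $b=1$.

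## 8 Conclusions

The one-pass space exponent of every marginal query in a Bayesian network is one of $0,\frac12,\frac23,\frac34,\dots,1$, and the relay number says which. The small space known for point queries extends to inference exactly when $b=1$. A polynomial saving over the exact model is possible exactly when no v-structure feeds into the query.

Our result settles the exponent and does not yet give a practical method. The degree of the polynomial in $\varepsilon^{-1}\log(nM)$ depends on the network, and the decoder enumerates all $M^{|H|}$ completions. For networks other than trees, our bounds are tight in $N$, and we do not determine the exponent in $M$ alone. We also do not treat multiple passes or randomly ordered streams. Results on random walks [9] suggest that the answer in random order is different.

## Appendix A. Proof of Theorem 2

Only stable levels contribute to (5), and by (4) each contributes at most $2^{kR+2t}$. So $0\le Z\le Z_{\max}$ always holds. Steps 1 to 4 bound the bias, and Step 5 bounds the space. If $H$ is empty, there is one level and one completion, and the same argument applies.

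### Step 1: Readable counts are accurate

Let $\mathcal E_q$ be the event that, for every $F$, all estimates in table $(F,q)$ have error at most $en_{F,q}/w$. Let $\mathcal E$ be the intersection of these events over $q\in\{0,\dots,L+R\}^H$. By a union bound, $d=O(\log(nM/\varepsilon))$ rows ensure that, for any fixed depths,

$$\Pr[\neg\mathcal E]\le2^{-3t-k(L+R)}.\tag{6}$$

Suppose that $\mathcal E_q$ and (3) hold. Then every error in table $(F,q)$ is at most $\varepsilon\tau_{F,q}/(2K)$. The true count of $x_F$ in this table is $c_F(x_F)$ if $x_F$ survives $q$, and 0 otherwise.

So if $x$ is readable at $q$, then every $x_F$ survives, and

$$\Big(1-\frac\varepsilon{2K}\Big)\hat c_{F,q}(x_F)\le c_F(x_F)\le\hat c_{F,q}(x_F).$$

The numerator and the denominator of (1) each have at most $K$ counts. Thus, under $\mathcal E_q$ and (3), every readable $x$ satisfies

$$x\text{ survives }q,\qquad c_F(x_F)\ge\tau_{F,q}/2\ \text{ for all }F,\qquad|\hat P_q(x)-\bar P(x)|\le\varepsilon\bar P(x).\tag{7}$$

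Let $Z'$ be the sum (5) with $\bar P(x)$ in place of $\hat P_p(x)$. On $\mathcal E$, we have $|Z-Z'|\le\varepsilon Z'$. Both variables always lie in $[0,J2^{2t+k(L+R)}]$. So (6) gives

$$|\mathbb EZ-\mathbb EZ'|\le\varepsilon\,\mathbb EZ'+\varepsilon.\tag{8}$$

### Step 2: Planting

Fix a completion $x$ with $\bar P(x)>0$. The *planted run* for $x$ uses the same randomness as the real run, except that $\ell_v(x_v)=L+R$ for all $v\in H$. Let $\Lambda^x$, $\mathcal E^x_q$ and $\mathcal E^x$ denote $\Lambda(x)$, $\mathcal E_q$ and $\mathcal E$ in this run. They are independent of the real depths $\ell_v(x_v)$.

If $x$ survives $q$ in the real run, then the tables at level $q$ are the same in both runs. If $x$ survives $p+R$, then it survives every level $q$ with $\|q-p\|\le R$. In this case, $p$ is a local minimum of $\Lambda(x)$ if and only if it is a local minimum of $\Lambda^x$.

The probability that $x$ survives $p+R$ is $2^{-p(H)-kR}$. By independence,

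$$\mathbb EZ'=\sum_x\bar P(x)\,\mathbb E\nu(x),\tag{9}$$

where $\nu(x)$ is the number of local minima of $\Lambda^x$. It remains to show that $\nu(x)$ is usually 1.

### Step 3: The set $\Lambda^x$ is close to a polytope

Let $h_x(U)=-\log\bar P(x_U)$. By (F2), $c_U(x_U)=n2^{-h_x(U)}$ for every complete $U$. Define $Q_x$ as the set of all $\lambda\in[0,L]^H$ such that

$$\lambda(U)\le h_x(U)+t\quad\text{for all }U\subseteq H,\tag{10}$$

$$\lambda(F)\ge h_x(F)-\log m\quad\text{for all }F\in\mathcal F.\tag{11}$$

The matrix of this system depends only on $\mathcal G$ and $Y$. By Lemma 4 with $\sigma=2t$, we have $\nu(x)=1$ whenever three conditions hold:

- **(a)** $Q_x$ is nonempty.
- **(b)** For every $\lambda\in Q_x$, the coordinatewise ceiling $\lceil\lambda\rceil$ belongs to $\Lambda^x$.
- **(c)** No $q\in\Lambda^x$ violates a constraint of $Q_x$ by more than $2t$.

We bound the failure of each condition in turn.

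*Condition (a).* By Lemma 3, the completions that fail (a) have total probability $O(2^{-t})$.

*Condition (b).* Fix $q=\lceil\lambda\rceil$ with $\lambda\in Q_x$, and consider the planted run. We have $q\in\mathcal Q$. The CM sketch never underestimates, so (11) gives $\hat c_{F,q}(x_F)\ge c_F(x_F)\ge\tau_{F,q}$. Hence $x$ is readable at $q$.

To check stability, note that (10) implies

$$\Sigma:=\sum_{U\subseteq H}2^{q(U)-h_x(U)}\le4^k2^t.$$

Group the records by the set $U\subseteq F\cap H$ on which they agree with $x$. The group of $U$ has at most $n2^{-h_x(U)}$ records. Each of them enters table $(F,q)$ with probability $2^{q(U)-q(F)}$. Therefore

$$\mathbb E\,n_{F,q}\le n2^{-q(F)}\,\Sigma.$$

Grouping the completions $x'$ by the set $U\subseteq H$ on which they agree with $x$ gives, in the same way,

$$\mathbb E\Big[2^{q(H)}\sum_{x'\text{ survives }q}\bar P(x')\Big]\le\Sigma.$$

By Markov's inequality, except with probability $O(2^{-t})$, condition (3) holds and the quantity in brackets is at most $2^{2t-1}$. If $\mathcal E^x$ holds too, then (7) gives (4), and $q$ is stable. There are at most $J$ levels $q$. So (b) fails with probability $O(J2^{-t})$.

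*Condition (c).* Every $q\in\Lambda^x$ lies in $[0,L]^H$. On $\mathcal E^x$, the middle part of (7) shows that $q$ violates (11) by at most 1.

For (10), fix $q\in\mathcal Q$ and $U\subseteq H$. Call $a\in[M]^U$ *heavy* if $\bar P(X_U=a)>2^{3t-q(U)}$. Then $q$ violates (10) at $U$ by more than $2t$ exactly when $x_U$ is heavy. There are at most $2^{q(U)-3t}$ heavy tuples. So in the real run, the probability that any of them survives $q$ is at most $2^{-3t}$.

By the coupling of Step 2,

$$\sum_{x:\,x_U\text{ heavy}}\bar P(x)\Pr[q\in\Lambda^x,\ \mathcal E^x_q]=\mathbb E\Big[2^{q(H)}\sum_{x:\,x_U\text{ heavy}}\bar P(x)\,\mathbf 1\{x\text{ survives }q,\ q\in\Lambda(x),\ \mathcal E_q\}\Big].$$

The quantity in brackets is 0 unless some heavy tuple survives. By (4) and (7), it never exceeds $2^{2t+1}$. So both sides are at most $2^{1-t}$. Summing over $q$ and $U$, and using (6), we get

$$\sum_x\bar P(x)\Pr[\text{(c) fails for }x]=O(J2^{-t}).$$

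### Step 4: Bias

Step 3 shows that $\sum_x\bar P(x)\Pr[\nu(x)\ne1]=O(J2^{-t})$. Since $0\le\nu(x)\le J$, equation (9) gives

$$|\mathbb EZ'-\bar P(y)|=O(J^22^{-t})=O(\varepsilon).$$

Together with (8), this proves $|\mathbb EZ-\bar P(y)|=O(\varepsilon)$.

### Step 5: Space and random bits

One copy has $|\mathcal F|(L+R+1)^k$ tables, each with $dw$ counters of $O(\log n)$ bits. Since $R=O(t)$, both $2^t$ and $Z_{\max}$ are polynomial in $\varepsilon^{-1}\log n$. By Hoeffding's inequality, it suffices to average $O(Z_{\max}^2\varepsilon^{-2}\log(1/\delta))$ copies. This gives the claimed space for the counters and the CM hash functions.

We cannot afford to store the depths, so we generate them pseudorandomly, following Indyk [21]. First we make the decoder independent of them. In (5), replace the test "$x$ survives $p+R$" by

$$\hat c_{F,p+R}(x_F)\ge\tau_{F,p}/2\quad\text{for all }F\in\mathcal F.$$

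Suppose that $\mathcal E$ holds and $p\in\Lambda(x)$. Table $(F,p+R)$ receives a substream of table $(F,p)$, so its errors are less than $\tau_{F,p}/2$. By (7), the true count of $x_F$ in it is at least $\tau_{F,p}/2$ if $x_F$ survives $p+R$, and it is 0 otherwise. So the two tests agree. The new output still lies in $[0,Z_{\max}]$, and by (6) its mean changes by at most $\varepsilon$.

The output is now a function of the counters and the CM hash functions. Fix these hash functions and the depths of all variables except $v$. By linearity, the counters can be computed by a branching program that reads $\ell_v(1),\dots,\ell_v(M)$ once, in order. Its memory $s$ is the total size of the counters.

Nisan's generator [20] preserves the distribution of the final state of such a program up to total variation distance $\eta$, using a seed of $O((s+\log(M/\eta))\log M)$ bits. We apply it to each $v\in H$ in turn, with independent seeds and $\eta=\varepsilon/(KZ_{\max})$. The mean changes by at most $\varepsilon$ in total, and the seeds fit in the claimed space. For fixed seeds, all counters remain linear in the stream. ∎

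## Appendix B. Technical Lemmas

**Lemma 1.** *Every connected $D\subseteq H$ has a subset $W$ of size at most $b$ that meets every factor that meets $D$.*

*Proof.* Let $W\subseteq D$ be an inclusion-minimal set that meets every separator that meets $D$. By minimality, each $v\in W$ has a separator $S$ with $S\cap W=\{v\}$.

A hidden variable is not simplicial, so it lies in at least two maximal cliques. Hence its subtree has an edge. Since $D$ is connected, $\bigcup_{v\in D}\mathcal T_v$ is a tree with at least one edge. By the choice of $W$, the union $\bigcup_{v\in W}\mathcal T_v$ has the same edges, and therefore the same nodes. So $W$ meets every maximal clique that meets $D$.

This union is connected, and two variables whose subtrees share a node are adjacent. So $W$ is connected. Thus $W$ is a relay, and $|W|\le b$. ∎

For the next two lemmas, let $\mu$ be the distribution of $X_H$ under $\bar P$ given $X_Y=y$, whenever $\bar P(y)>0$. By (1), $\mu$ is a product of functions of complete subsets of $H$. For a completion $x$ with $\bar P(x)>0$ and an ordering $\pi$ of $H$, define

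$$\lambda^\pi_v=-\log\mu(x_v\mid x_{<v})\ge0,\qquad g(F)=-\log\mu(x_{F\cap H}),$$

where $x_{<v}$ lists the values of the variables that precede $v$ in $\pi$.

**Lemma 2.** *Some convex combination $\lambda$ of the vectors $\lambda^\pi$ satisfies $\lambda(F)\ge g(F)/b$ for all $F\in\mathcal F$.*

*Proof.* By the minimax theorem, it suffices to find, for any weights $\alpha_F\ge0$, an ordering $\pi$ with

$$\sum_F\alpha_F\,g(F)\le b\sum_F\alpha_F\,\lambda^\pi(F).$$

Let $\deg(v)=\sum_{F\ni v}\alpha_F$, and order $H$ by nonincreasing degree. Let $D_v$ be the component of $v$ in the subgraph induced by $v$ and all later variables. Every variable in $D_v$ has degree at most $\deg(v)$. So Lemma 1 gives

$$\sum_{F:\,F\cap D_v\ne\emptyset}\alpha_F\le b\deg(v).\tag{12}$$

Let $\partial D_v$ be the set of neighbors of $D_v$ in $H\setminus D_v$. All of them precede $v$. Since $\mu$ factors over complete sets, $\mu(x_v\mid x_{<v})$ depends on the earlier values only through $x_{\partial D_v}$.

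For a factor $F$, let $A_F=\{v\in H:D_v\cap F\ne\emptyset\}$. This set contains $F\cap H$. If $v\in A_F$ and $u\in\partial D_v$, then $D_u\supseteq D_v$, and so $u\in A_F$. Hence, for $v\in A_F$, conditioning on all earlier variables is the same as conditioning on the earlier variables of $A_F$. By the chain rule,

$$g(F)\le-\log\mu(x_{A_F})=\sum_{v\in A_F}\lambda^\pi_v.$$

Multiply by $\alpha_F$, sum over $F$, and apply (12):

$$\sum_F\alpha_F\,g(F)\le\sum_v\lambda^\pi_v\sum_{F:\,F\cap D_v\ne\emptyset}\alpha_F\le b\sum_v\lambda^\pi_v\deg(v)=b\sum_F\alpha_F\,\lambda^\pi(F).\qquad∎$$

**Lemma 3.** *For either choice of $m$ in Section 5.1, the completions $x$ with $Q_x=\emptyset$ have total probability $O(2^{-t})$ under $\bar P$.*

*Proof.* If $\bar P(y)<2^{-t}$, there is nothing to prove. Otherwise, $\bar P(x_F)\ge\bar P(y)\,\mu(x_{F\cap H})$ gives

$$h_x(F)\le g(F)+t.\tag{13}$$

We discard a constant number of sets of completions, each of probability at most $2^{-t}$. For every remaining completion, we find a point of $Q_x$.

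*Constraints (10).* For each ordering $\pi$ and each $U\subseteq H$,

$$\sum_{x:\,\mu(x)>0}\mu(x)\,2^{\lambda^\pi(U)-h_x(U)}=\sum_{x:\,\mu(x)>0}\bar P(x_U)\prod_{v\in H\setminus U}\mu(x_v\mid x_{<v})\le1.$$

For the inequality, fix $x_U$, sum out the other variables from last to first, and then sum over $x_U$. By Markov's inequality, we may discard the completions with $\lambda^\pi(U)>h_x(U)+t$. For those that remain, every convex combination of the vectors $\lambda^\pi$ satisfies (10).

*Constraints (11) in general.* A nonempty factor $F$ is complete, so it is contained in $\mathsf{fa}(v)$ for its topologically last variable $v$. By (F2), the marginal of $\bar P$ on $F$ has at most $N$ atoms. So we may discard the completions with $h_x(F)>\log N+t$. Take $\lambda$ from Lemma 2. By (13),

$$h_x(F)-\lambda(F)\le\Big(1-\frac1b\Big)h_x(F)+\frac tb\le\Big(1-\frac1b\Big)\log N+t\le\log m.$$

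*Constraints (11) when every variable has at most one parent.* Discard the completions with $\mu(x_v)<2^{-t}/M$ for some $v\in H$. The components of $H$ are trees with at most $b$ vertices each, and they are independent under $\mu$. Choose a uniformly random root in each component, and order the component outward from its root. Let $\lambda=\mathbb E\lambda^\pi$ for this random ordering $\pi$.

If $F\cap H$ is empty, then $g(F)=\lambda(F)=0$. Otherwise $F\cap H$ is a vertex or an edge. Let $u$ be its vertex closest to the root. Then

$$g(F)-\lambda^\pi(F)=-\log\mu(x_u)-\lambda^\pi_u.$$

This is always at most $\log M+t$. It equals 0 when $u$ is the root, which has probability at least $1/b$. By (13),

$$h_x(F)-\lambda(F)\le t+\Big(1-\frac1b\Big)(\log M+t)\le\log m.$$

*The box constraints.* In both cases, replace each $\lambda_v$ by $\min\{\lambda_v,L\}$. This preserves (10). It also preserves (11), because $c_F(x_F)\ge1$ implies $h_x(F)\le L$. The resulting point lies in $Q_x$. ∎

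**Lemma 4.** *For every integer matrix $A$ with columns indexed by $H$, there is a constant $\kappa$ with the following property. Let $Q=\{\lambda:A\lambda\le\beta\}$ be nonempty and bounded. Let $\sigma\ge1$ and $R\ge\kappa\sigma$. Suppose that a finite set $\Lambda\subseteq\mathbb Z^H$ contains $\lceil\lambda\rceil$ for every $\lambda\in Q$, and that $Aq\le\beta+\sigma$ coordinatewise for every $q\in\Lambda$. Then $\Lambda$ has exactly one local minimum.*

*Proof.* The claim is trivial if $H$ is empty, so assume that it is not. The set $\Lambda$ is finite and nonempty, so its minimizer of $\langle\xi,\cdot\rangle$ is a local minimum. We prove uniqueness.

Every edge of $Q$ is parallel to the one-dimensional kernel of some set of rows of $A$. There are finitely many such lines, and each is spanned by an integer vector. None of them is orthogonal to $\xi$. So there is $\gamma\in(0,1]$, independent of $\beta$, such that $|\langle\xi,z\rangle|\ge\gamma\|z\|$ for every edge direction $z$.

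Let $\lambda^*$ be a vertex that minimizes $\langle\xi,\cdot\rangle$ over $Q$. For $\lambda\in Q$, the vector $\lambda-\lambda^*$ is a nonnegative combination of the edge directions that leave $\lambda^*$. Each of these has a nonnegative inner product with $\xi$. Hence

$$\langle\xi,\lambda-\lambda^*\rangle\ge\gamma\|\lambda-\lambda^*\|\quad\text{for all }\lambda\in Q.\tag{14}$$

Hoffman's bound [22] says that the distance from a point to $Q$ is at most $\kappa_0$ times its largest constraint violation, where $\kappa_0$ depends only on $A$. Set $\rho=(\kappa_0\sigma+2)/\gamma$ and $\kappa=4(\kappa_0+2)/\gamma$, so that $R\ge4\rho$.

Let $p$ be a local minimum. Choose $\lambda\in Q$ with $\|p-\lambda\|\le\kappa_0\sigma$, and suppose that $\|\lambda-\lambda^*\|>\rho$. Move from $\lambda$ toward $\lambda^*$ by distance $\rho$, reaching $\lambda'\in Q$. Let $q=\lceil\lambda'\rceil\in\Lambda$. Then $\|q-p\|\le\kappa_0\sigma+\rho+1\le R$. By (14) and $\sum_v|\xi_v|=1$,

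$$\langle\xi,q\rangle\le\langle\xi,p\rangle+\kappa_0\sigma-\gamma\rho+1<\langle\xi,p\rangle.$$

This contradicts the choice of $p$.

So every local minimum is within distance $2\rho$ of $\lambda^*$, and any two are within distance $R$ of each other. Since $\langle\xi,\cdot\rangle$ is injective on $\mathbb Z^H$, they coincide. ∎
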